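# The exact margin for feasible rounding in mixed-integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible rounding approach of Neumann, Stein and Sudermann-Merx finds feasible points of a mixed-integer problem by continuous optimization, provided that the constraints can be met with a certain margin. We ask whether any polynomial time method can do with less.

Fix any coefficient vector with at least three nonzero entries, at least one of them for an integer variable. For systems of ≤ and ≥ constraints with these coefficients and bounded variables, we determine the exact threshold. It is the margin of feasible rounding, up to an explicit correction for common divisors. At the threshold, and for rational data, rounding succeeds in polynomial time. Below it the problem is NP-hard, even if a mixed-integer point with the given margin is known to exist.

For translates of any smooth convex body of dimension at least three, every margin below half the mesh size leads to NP-hardness on sufficiently fine meshes. We also show that feasible rounding is maximal: in the presence of linear constraints with their usual margin, a single constraint which cannot be handled by rounding its convex hull causes NP-hardness. This holds for all bounded integer constraints, and for closed mixed-integer constraints whose promised set has a rational polytope as its convex hull.

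**Keywords** Rounding · granularity · inner parallel set · complexity dichotomy · promise constraint satisfaction

**Mathematics Subject Classification** 90C11 · 90C60 · 68Q17

## 1 Introduction

We study the task of finding a point $(x,y)\in\mathbb R^n\times\mathbb Z^m$ which satisfies a system of constraints, when the system is known to be solvable with some room to spare.

Neumann, Stein and Sudermann-Merx [12] solve this task by rounding a point of the inner parallel set of the relaxed feasible set. For a linear constraint this means replacing
$$\alpha^Tx+\beta^Ty\le b\qquad\text{by}\qquad \alpha^Tx+\beta^Ty\le b-\tfrac12\|\beta\|_1 .$$
They attribute the NP-hardness of mixed-integer feasibility to instances with an empty inner parallel set [12, Rem. 2.10], and they leave adaptations to such instances open. The margin $\frac12\|\beta\|_1$ guards against all rounding errors being extremal at once, so one might expect a more careful algorithm to need much less, at least for suitable coefficients. We shall prove that it does not.

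A *promise constraint* is a pair of sets $P\subseteq Q\subseteq\mathbb R^q\times\mathbb Z^k$. Here $Q$ is the constraint itself, and $P$ is the constraint with a margin. For a family $\Gamma$ of such pairs, an instance of $\mathrm{FEAS}(\Gamma)$ consists of variables $(x,y)\in\mathbb R^n\times \mathbb Z^m$, finite integer bounds on all variables, and finitely many members of $\Gamma$, each applied to a tuple of distinct variables. A point within the bounds is *feasible* if all these tuples lie in their sets $Q$, and *strongly feasible* if they lie in their sets $P$.

We call $\mathrm{FEAS}(\Gamma)$ *polynomial* if some polynomial time algorithm either returns a feasible point or correctly reports that no strongly feasible point exists. In such statements the data of linear constraints are rational.

We call $\mathrm{FEAS}(\Gamma)$ *NP-hard* if it is NP-hard to distinguish instances with a strongly feasible point from instances without a feasible point, even when only a fixed finite subfamily of $\Gamma$ is used and all bounds lie in a fixed interval. Thus hardness never stems from large numbers, and real data cause no encoding problems.

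A *row type* is a vector $a=(\alpha,\beta)\in\mathbb R^q\times\mathbb R^k$ with $k\ge1$ and without zero entries. For a margin $\sigma\ge0$, let $\Gamma(a,\sigma)$ consist of the pairs
$$P=\{z\mid \pm a^Tz\le b-\sigma\},\qquad Q=\{z\mid \pm a^Tz\le b\},$$
where $b\in\mathbb R$ and both signs are allowed. With the group $G=\beta_1\mathbb Z+\dots+\beta_k\mathbb Z$, we put $G_0=G$, $G_1=\frac12G$ and $G_q=\mathbb R$ for $q\ge2$. The *critical margin* of $a$ is
$$\sigma^*(a):=\sup\{t\in G_q\mid t<\tfrac12\|\beta\|_1\}.$$
If the entries of $\beta$ are incommensurable, then $\sigma^*(a)=\frac12\|\beta\|_1$. If they are integers with greatest common divisor one, the values are as follows.

| continuous variables per row | $\sigma^*(a)$ |
|---|---|
| none | $\lceil \frac12\Vert\beta\Vert_1\rceil-1$ |
| one | $\frac12\Vert\beta\Vert_1-\frac12$ |
| two or more | $\frac12\Vert\beta\Vert_1$ |

Our main result, Theorem 3.6, states that for every row type with $q+k\ge3$ the problem is NP-hard if $\sigma<\sigma^*(a)$, and polynomial (for rational data) if $\sigma\ge\sigma^*(a)$.

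**Example 1.1** Consider systems of upper and lower bounds on expressions $100y_i+y_j+y_l$. For binary variables the margin 2 suffices, since each row with this margin implies a bound on $y_i$ which in turn guarantees the row. For general integer variables Theorem 3.6 shows that the margin 49 is NP-hard, while the margin 50 is polynomial. □

The margin $\frac12\|\beta\|_1$ also appears in Hillier's heuristic [9] and in the cube test of Bromberger and Weidenbach [7]. Its reduction for purely integer rows is, up to the treatment of ties, the enlargement of the inner parallel set from [13]. The algorithmic half of our results is therefore a small refinement of known methods, and our contribution lies in the lower bounds.

The closest earlier lower bound is due to Austrin, Guruswami and Håstad [2]. They show that it is NP-hard to satisfy a formula with clauses of width $2g+1$ when $g$ literals per clause can be made true, and they prove a corresponding result for discrepancy. This settles rows $(1,\dots,1)$ of odd length, so the factor $\frac12$ cannot be lowered for all rows simultaneously. The dichotomies in [6,8] cover symmetric constraints in binary variables. Banakh and Kozik [3, Cor. 3.3] prove a maximality property of threshold rounding for binary variables, which is a Boolean counterpart of our Theorem 5.2.

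Example 1.1 shows that binary variables cannot reveal the threshold of a general row. We use the method of polymorphisms from these papers and from [4], but over the whole of $\mathbb Z$. There we show that every polymorphism stays close to a weighted average, and that below the critical margin none of its positive weights is small.

Section 2 gives the algorithm at the critical margin, and Section 3 proves hardness below it. Smooth convex constraints are treated in Section 4. Section 5 proves maximality and shows that the rounding loss in the objective function cannot be reduced either. We close with some remarks in Section 6.

## 2 Rounding at the critical margin

We call a coordinate $y_j\in\frac12+\mathbb Z$ a *tie*. A point $(x,y)$ without ties has a unique rounding $(x,\check y)\in\mathbb R^n\times\mathbb Z^m$ with $\|\check y-y\|_\infty<\frac12$. Rounding preserves integer bounds. That ties can be avoided is known from [2,5], and we include a short argument.

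**Lemma 2.1** *Given a rational polytope $X\subseteq\mathbb R^n\times\mathbb R^m$, one can in polynomial time either find a point of $X$ without ties or conclude that $X\cap(\mathbb R^n\times\mathbb Z^m)=\emptyset$.*

*Proof* We may assume $X\neq\emptyset$. Let $\Delta\in\mathbb N$ bound the $\ell_\infty$-diameter of $X$, and start with a vertex $z=(x,y)$. Suppose that $y_j$ is the first tie of $z$. If minimizing and maximizing $y_j$ over $X$ gives the same value, then $X$ contains no mixed-integer point.

Otherwise we obtain a vertex $z'$ with $y_j'\ne y_j$. Consider the $m+1$ points
$$z+\frac{i}{(m+2)\Delta}(z'-z),\qquad i=1,\dots,m+1.$$
Every coordinate varies by less than one over these points, so each of $y_1,\dots,y_j$ is a tie in at most one of them. Replace $z$ by a point in which none of them is a tie. There are at most $m$ such steps, and each adds a polynomial amount to the encoding length. □

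**Proposition 2.2** *For rational data and $\sigma\ge\sigma^*(a)$ the problem $\mathrm{FEAS}(\Gamma(a,\sigma))$ is polynomial.*

*Proof* For $q\ge2$ we have $\sigma\ge\frac12\|\beta\|_1$. As in [12], we round any real point which satisfies the bounds and all rows with margin $\sigma$.

For the other cases, note that $G$ is cyclic. Consider an inequality $c^Ty\le r$ with coefficients in $G$ and $\|c\|_1\le M$, where $M>0$. On integer points it is equivalent to the *tightened* inequality $c^Ty\le r'$, where $r'$ is the largest element of $G$ not exceeding $r$. If $y$ has no ties and satisfies the tightened inequality, then $c^T\check y-r'$ lies in $G$ and is smaller than $M/2$. Hence
$$c^T\check y\le r+\max\{t\in G\mid t<M/2\}.\tag{2.1}$$

For $q=0$ we tighten all rows with $r=b-\sigma$, apply Lemma 2.1 and round. By (2.1) with $M=\|\beta\|_1$, the result is feasible.

For $q=1$ and fixed $y$, each row is an upper or a lower bound on one continuous variable. Comparing all lower bounds with all upper bounds on the same variable describes the $y$-parts of the feasible points by polynomially many inequalities with coefficients in $G$. Those which involve $y$ are of two kinds.

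- An inequality obtained from two rows has $\|c\|_1\le2\|\beta\|_1$, and strongly feasible points satisfy it with margin $2\sigma$.
- An inequality obtained from a row and a variable bound has $\|c\|_1=\|\beta\|_1$, and strongly feasible points satisfy it with margin $\sigma$.

The maximum in (2.1) equals $2\sigma^*(a)$ for $M=2\|\beta\|_1$, and it is at most $\sigma^*(a)$ for $M=\|\beta\|_1$. So we may compute $\check y$ as for $q=0$ and then choose $x$ within its bounds. □

For $q\neq1$ the rows are treated one by one. Arbitrary mixtures of such row types, each with its critical margin, are therefore polynomial as well.

## 3 Hardness below the critical margin

### 3.1 A hardness criterion

Put $[L]=\{1,\dots,L\}$. A *label cover* instance is a bipartite graph with vertex classes $U,V$, a nonempty edge set $E$, and a map $\pi_e:[L]\to[L]$ for each $e\in E$. A labeling $\ell:U\cup V\to[L]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We use the following consequence of the PCP theorem and parallel repetition.

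**Theorem 3.1** ([1,14]) *For every $\varepsilon>0$ there is some $L$ for which it is NP-hard to distinguish label cover instances where some labeling satisfies all edges from those where every labeling satisfies less than an $\varepsilon$-fraction of them.*

Let $\Gamma$ be a family of purely integer promise constraints. A function $F:\mathbb Z^L\to\mathbb Z$ is a *polymorphism* of $\Gamma$ if

(P1) $\min_jz_j\le F(z)\le\max_jz_j$ for all $z\in\mathbb Z^L$, and

(P2) for all $(P,Q)\in\Gamma$ and $z^1,\dots,z^k\in\mathbb Z^L$ with $(z^1_j,\dots,z^k_j)\in P$ for every $j\in[L]$, we have $(F(z^1),\dots,F(z^k))\in Q$.

The next proof is the usual reduction from [2,4], combined with a compactness argument.

**Proposition 3.2** *Let $\Gamma$ be countable, and let $C,\delta>0$. Suppose that for every $L$ and every polymorphism $F:\mathbb Z^L\to\mathbb Z$ there is a probability vector $w$ with*
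$$|F(z)-w^Tz|\le C\ \text{ for all }z\in\mathbb Z^L,\qquad \max_jw_j\ge\delta.$$
*Then $\mathrm{FEAS}(\Gamma)$ is NP-hard.*

*Proof* Fix an integer $R\ge4C/\delta$. With the unit vectors $e_j$, define
$$\Lambda(F)=\{j\in[L]\mid F(Re_j)\ge\delta R-C\}.$$
This set contains every $j$ with $w_j\ge\delta$, and its elements satisfy $w_j\ge\delta/2$. Hence $1\le|\Lambda(F)|\le2/\delta$.

For $\pi:[L]\to[L]$ put $F^\pi(z)=F(z\circ\pi)$, where $(z\circ\pi)_j=z_{\pi(j)}$. Then $F^\pi$ is within $C$ of the average with weights $w'_i=\sum_{\pi(j)=i}w_j$, and $w'_{\pi(j)}\ge w_j$. It follows that
$$|\Lambda(F^\pi)|\le2/\delta,\qquad \pi(\Lambda(F))\cap\Lambda(F^\pi)\ne\emptyset.\tag{3.1}$$

Take $L$ from Theorem 3.1 for $\varepsilon=\delta^2/4$. Write $\Gamma$ as an increasing union of finite families $\Gamma_N$, and put $B_N=\{-N,\dots,N\}^L$. Call a function on $B_N$ an *$N$-polymorphism* if it satisfies (P1) and (P2) for $\Gamma_N$ and arguments in $B_N$.

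There is some $N\ge R$ such that every $N$-polymorphism agrees on $B_R$ with a polymorphism. Otherwise, choose a counterexample for each $N$. By (P1), a subsequence converges pointwise. Its limit is a polymorphism and agrees on $B_R$ with all late members of the subsequence, a contradiction. We fix such an $N$.

Given a label cover instance, introduce an integer variable $y_{u,z}$ for each vertex $u\in U\cup V$ and each $z\in B_N$, with the bounds from (P1). For each vertex $u$, each $(P,Q)\in\Gamma_N$ and all $z^1,\dots,z^k\in B_N$ as in (P2), apply $(P,Q)$ to $(y_{u,z^1},\dots,y_{u,z^k})$. For each edge $e=(u,v)$ and each $z\in B_N$, identify $y_{v,z}$ with $y_{u,z\circ\pi_e}$ and intersect their bounds.

If a labeling $\ell$ satisfies all edges, then $y_{u,z}=z_{\ell(u)}$ is strongly feasible. Conversely, a feasible point defines $N$-polymorphisms $F_u(z)=y_{u,z}$ with $F_v=F_u^{\pi_e}$ along each edge. The sets $\Lambda$ depend only on values on $B_R$, so (3.1) holds for these functions. Choosing the labels $\ell(u)$ independently and uniformly from $\Lambda(F_u)$ satisfies each edge with probability at least $\delta^2/4$. Thus some labeling satisfies an $\varepsilon$-fraction of the edges.

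It remains to make the variables in each constraint distinct. Let $\bar k$ be the largest arity in $\Gamma_N$. Replace each variable by $\bar k(2N+1)$ copies with the same bounds, and impose each constraint on all choices of pairwise distinct copies. Strongly feasible points carry over. From a feasible point of the new instance we obtain one of the old instance by giving each variable a value which at least $\bar k$ of its copies take. □

### 3.2 Purely integer rows

In this subsection let $q=0$ and $k\ge3$, so that $a=\beta$, and put $A=\|a\|_1$. We restrict $\Gamma(a,\sigma)$ to the countably many rows with $b-\sigma\in G$. For its polymorphisms, (P2) yields
$$\min_j\sum_{i=1}^ka_iz^i_j-\sigma\ \le\ \sum_{i=1}^ka_iF(z^i)\ \le\ \max_j\sum_{i=1}^ka_iz^i_j+\sigma\tag{3.2}$$
for all $z^1,\dots,z^k\in\mathbb Z^L$.

**Lemma 3.3** *For any $\sigma\ge0$ put $C=3(A/2+\sigma)/|a_1|$. Then for every polymorphism $F$ there is a probability vector $w$ with $|F(z)-w^Tz|\le C$ for all $z$.*

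*Proof* By (P1) we have $F(0)=0$. Given $z,z'\in\mathbb Z^L$, choose $\zeta,\zeta'\in\mathbb Z^L$ with
$$\|a_1z+a_2\zeta\|_\infty\le|a_2|/2,\qquad\|a_1z'+a_3\zeta'\|_\infty\le|a_3|/2.$$
By (3.2), with all remaining arguments zero, each of the numbers
$$a_1F(z+z')+a_2F(\zeta)+a_3F(\zeta'),\qquad a_1F(z)+a_2F(\zeta),\qquad a_1F(z')+a_3F(\zeta')$$
has absolute value at most $A/2+\sigma$. Hence $|F(z+z')-F(z)-F(z')|\le C$.

We now follow Hyers [11]. The terms $2^{-r}F(2^rz)$ and $2^{-r-1}F(2^{r+1}z)$ differ by at most $2^{-r-1}C$. So they converge to a limit $\lambda(z)$ with $|F(z)-\lambda(z)|\le C$. The function $\lambda$ is additive, that is, $\lambda(z)=w^Tz$. It inherits (P1), which gives $w\ge0$ and $\sum_jw_j=1$. □

We call the entries of $w$ the *weights* of $F$. The exact value of the threshold comes from the following arithmetic fact.

**Lemma 3.4** *Let $J$ be an open interval containing at least two elements of $G$. Then there is no bounded function $\psi:\mathbb Z\to\mathbb R$ with*
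$$\sum_{i=1}^ka_i\psi(\nu_i)=-a^T\nu\qquad\text{for all }\nu\in\mathbb Z^k\text{ with }a^T\nu\in J.\tag{3.3}$$

*Proof* Assume that $\psi$ exists. Let $i,j,l$ be distinct indices, and let $v,v'\in\mathbb Z^k$ be supported on $\{i,j\}$ and $\{i,l\}$, respectively, with $v_i=v'_i=p\ge1$. If (3.3) applies to $\nu$, $\nu+v$, $\nu+v'$ and $\nu+v+v'$, then adding these four equations with the signs $+,-,-,+$ gives
$$\psi(\nu_i+2p)-2\psi(\nu_i+p)+\psi(\nu_i)=0.\tag{3.4}$$
If (3.4) holds throughout a residue class modulo $p$, then $\psi$ is affine and bounded on this class, and hence constant on it.

*Case 1: some ratio $a_j/a_l$ is irrational.* Let $i$ be a third index, and choose $t$ and $\varepsilon>0$ with $(t-3\varepsilon,t+3\varepsilon)\subseteq J$. By Dirichlet's approximation theorem there are $p,v,v'$ as above with $|a^Tv|<\varepsilon$ and $|a^Tv'|<\varepsilon$. Since $a_j\mathbb Z+a_l\mathbb Z$ is dense, every integer occurs as $\nu_i$ for some $\nu$ with $|a^T\nu-t|<\varepsilon$.

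Thus (3.4) holds on all of $\mathbb Z$, and $\psi$ is periodic. The left-hand side of (3.3) then takes finitely many values, whereas $G\cap J$ is infinite. This is a contradiction.

*Case 2: all ratios are rational.* After scaling $a$ and $J$, the entries of $a$ are integers with greatest common divisor one, and $J$ contains two consecutive integers $t,t+1$. Put
$$p_i=\frac{\operatorname{lcm}(|a_1|,\dots,|a_k|)}{|a_i|},\qquad g_i=\gcd(a_j\mid j\ne i),\qquad g=\prod_ig_i,\qquad S=\sum_ia_i.$$
Then $\gcd(p_1,\dots,p_k)=1$, and the $g_i$ are pairwise coprime. Since $a_i$ is coprime to $g_i$, the number $g_i$ divides $p_i$. Moreover $S\equiv a_i \pmod{g_i}$, so $S$ is invertible modulo $g$. Define
$$W_i=\{c\in\mathbb Z\mid Sc\equiv t\text{ or }Sc\equiv t+1 \pmod{g_i}\},\qquad W=\bigcap_iW_i.$$

Each $c\in W_i$ occurs as $\nu_i$ for some $\nu$ with $a^T\nu\in\{t,t+1\}$. All entries of $a$ divide $a_ip_i$, so there are $v,v'$ as above with $p=p_i$ and $a^Tv=a^Tv'=0$. Since $W_i$ is a union of residue classes modulo $p_i$, equation (3.4) shows that
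$$\psi(c+rp_i)=\psi(c)\qquad\text{for all }c\in W_i,\ r\in\mathbb Z.\tag{3.5}$$

We claim that $\psi$ is constant on $W$. Let $c,c'\in W$. By the Chinese remainder theorem we can pass from $c$ to $c'$ within $W$, changing the residue modulo only one $g_l$ at a time. Hence we may assume that $g/g_l$ divides $c'-c$ for some $l$, and write
$$c'-c=\sum_{i=1}^k r_i\,p_i\,\frac g{g_l}\qquad\text{with } r_i\in\mathbb Z.$$
Add these summands to $c$ one after another, beginning with $i=l$. The first step starts in $W_l$, so by (3.5) it does not change $\psi$. For every $i\ne l$ all summands are multiples of $g_i$, so all intermediate points lie in $W_i$. By (3.5) the remaining steps do not change $\psi$ either. This proves the claim, and we denote the constant by $\psi_0$.

Now let $t'\in\{t,t+1\}$. Choose $c$ with $Sc\equiv t'\pmod g$, and then $r\in\mathbb Z^k$ with $a^Tr=(t'-Sc)/g$. The numbers $\nu_i=c+gr_i$ lie in $W$ and satisfy $a^T\nu=t'$. So (3.3) gives $S\psi_0=-t'$ for both values of $t'$, a contradiction. □

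**Lemma 3.5** *For $\sigma<\sigma^*(a)$ there is some $\delta>0$ such that every weight of every polymorphism is either zero or at least $\delta$.*

*Proof* Let $A^+$ be the sum of the positive entries of $a$, and put $A^-=A-A^+$ and
$$J=(\sigma-A^-,\ A^+-\sigma).$$
By assumption there is some $t\in G$ with $\sigma<t<A/2$. Then $t-A^-$ and $A^+-t$ are two distinct elements of $G\cap J$.

Let $\omega=w_j\in(0,1)$ be a weight of a polymorphism $F$, and put $\rho(s)=F(se_j)$ for $s\in\mathbb Z$. Then $|\rho(s)-\omega s|\le C$. For $s\in\mathbb Z^k$, the inequalities (3.2) give
$$a^Ts\le0\ \Rightarrow\ \sum_ia_i\rho(s_i)\le\sigma,\qquad a^Ts\ge0\ \Rightarrow\ \sum_ia_i\rho(s_i)\ge-\sigma.\tag{3.6}$$

For $c\in\mathbb Z$ let $\theta(c)$ be the smallest integer with $\rho(\theta(c))\ge c$. Then $\rho(\theta(c)-1)\le c-1$. These two inequalities show that
$$\psi_\omega(c):=\omega\theta(c)-c\quad\text{satisfies}\quad|\psi_\omega(c)|\le C.$$

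Let $\nu\in\mathbb Z^k$ with $a^T\nu\in J$. First choose $s_i=\theta(\nu_i)$ for $a_i>0$ and $s_i=\theta(\nu_i)-1$ for $a_i<0$. Then
$$\sum_ia_i\rho(s_i)\ge a^T\nu+A^->\sigma.$$
By (3.6) this forces $a^Ts>0$, that is, $\sum_ia_i\theta(\nu_i)>-A^-$.

Next choose $s_i=\theta(\nu_i)-1$ for $a_i>0$ and $s_i=\theta(\nu_i)$ for $a_i<0$. Then
$$\sum_ia_i\rho(s_i)\le a^T\nu-A^+<-\sigma.$$
This forces $a^Ts<0$, that is, $\sum_ia_i\theta(\nu_i)<A^+$. Multiplying both conclusions by $\omega$, we arrive at
$$\Big|a^T\nu+\sum_ia_i\psi_\omega(\nu_i)\Big|\le\omega A.$$

If there were positive weights $\omega$ tending to zero, a subsequence of the corresponding functions $\psi_\omega$ would converge pointwise, since $C$ does not depend on $F$. The limit would be a bounded solution of (3.3), which Lemma 3.4 rules out. □

### 3.3 Mixed-integer rows

We can now prove our main result.

**Theorem 3.6** *Let $a=(\alpha,\beta)\in\mathbb R^q\times\mathbb R^k$ be a row type with $q+k\ge3$, and let $\sigma\ge0$.*

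*a) If $\sigma\ge\sigma^*(a)$ and the data are rational, then $\mathrm{FEAS}(\Gamma(a,\sigma))$ is polynomial.*

*b) If $\sigma<\sigma^*(a)$, then $\mathrm{FEAS}(\Gamma(a,\sigma))$ is NP-hard.*

*Proof* Part a) is Proposition 2.2. For $q=0$, part b) follows from Proposition 3.2 and Lemmata 3.3 and 3.5, since every probability vector has a positive entry.

For $q\ge1$ we reduce from the purely integer row type $\bar a=(\beta,-\beta,\beta,\dots)$ with $r$ blocks and margin $r\sigma$. Its group is again $G$. By the case $q=0$, this problem is NP-hard if $rk\ge3$ and $G$ meets the interval $(r\sigma,\frac r2\|\beta\|_1)$. For $q=1$ both conditions hold with $r=2$, by $k\ge2$ and the definition of $G_1$. For $q\ge2$ they hold for all large $r$, because $\sigma<\frac12\|\beta\|_1$.

Consider a row $\sum_{i=1}^r(-1)^{i-1}\beta^Ty^i\le b$ of type $\bar a$. For $q\ge2$ we introduce new continuous variables $x_0,\dots,x_r$, with $x_0$ and $x_r$ fixed to zero by their bounds. Put $\gamma_i=\alpha_1$ for odd $i$ and $\gamma_i=\alpha_2$ for even $i$, and replace the row by
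$$(-1)^{i-1}\big(\gamma_{i-1}x_{i-1}+\gamma_ix_i+\beta^Ty^i\big)\le b_i,\qquad i=1,\dots,r,\tag{3.7}$$
where $b_1=\dots=b_{r-1}=\sigma$ and $b_r=b-(r-1)\sigma$. The remaining $q-2$ continuous positions are filled with variables fixed to zero. For $q=1$ we use (3.7) with $r=2$ and omit $x_0$ and $x_2$. In both cases all new rows have the type $a$.

The rows (3.7) add up to the original row, so feasibility of the new instance implies feasibility of the old one. Conversely, let the original row hold with margin $r\sigma$. Choose $x_1,\dots,x_{r-1}$ successively such that the first $r-1$ left-hand sides vanish. The last one is then at most $b-r\sigma=b_r-\sigma$, so all rows (3.7) hold with margin $\sigma$. These values $x_i$ are bounded by a constant, which we use for their bounds. Rows with $-\bar a$ are treated by negating all left-hand sides. □

**Remark 3.7** Neither the number three nor the presence of both signs can be dropped. Purely integer systems with two variables per row and bounds in a fixed interval are solvable in polynomial time without any margin [10]. If $a>0$ and only rows $a^Tz\le b$ occur, it suffices to put all variables at their lower bounds.

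## 4 Smooth convex constraints

Let $K\subseteq\mathbb R^q\times\mathbb R^k$ be a *smooth convex body*, that is, a compact convex set with interior points and a unique supporting hyperplane at each boundary point. We model the mesh size $h>0$ of [12] by scaling. For $\tau\ge0$ let $\Gamma(K,h,\tau)$ consist of the pairs
$$P=\{z\mid hz+\{0\}\times[-\tau h,\tau h]^k\subseteq c+K\},\qquad Q=\{z\mid hz\in c+K\},$$
where $c\in\mathbb R^{q+k}$.

For $\tau=\frac12$ the set $P$ describes the mesh points in the inner parallel set of $c+K$. If a strongly feasible point exists, a feasible one is then obtained by solving a continuous convex feasibility problem and rounding [12, Lem. 2.1]. No smaller constant works, whatever the shape of $K$.

**Theorem 4.1** *Let $K$ be a smooth convex body with $k\ge1$ and $q+k\ge3$, and let $0\le\tau<\frac12$. Then there is some $h_0>0$ such that $\mathrm{FEAS}(\Gamma(K,h,\tau))$ is NP-hard for every $h\in(0,h_0]$.*

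*Proof* Take $\alpha=(1,\dots,1)$ and $\beta=(r,1,\dots,1)$ with $r\in\mathbb N$. For $q\ge2$ we have $\sigma^*(a)=\frac12\|\beta\|_1$. For $q\le1$ we have $k\ge2$ and hence $\sigma^*(a)\ge\frac12\|\beta\|_1-1$. So for large $r$ we may choose $\sigma$ with
$$\tau\|\beta\|_1<\sigma<\sigma^*(a).$$
By Theorem 3.6, some finite subfamily of $\Gamma(a,\sigma)$ is NP-hard with all variables in a fixed interval $[-N,N]$.

Let $\tilde a^Tz\le b$, with $\tilde a=\pm a$, be one of its rows. Choose a point $z^0$ with $\tilde a^Tz^0=b$ and a maximizer $p$ of $\tilde a^Tz$ over $K$, and put $c=hz^0-p$. Then $hz\in c+K$ is equivalent to
$$z\in K_h:=z^0+(K-p)/h.$$
The set $K_h$ lies in the half-space $\{z\mid \tilde a^Tz\le b\}$. As $h$ decreases to zero, the interiors of the sets $K_h$ increase. Their union is the open half-space, because the supporting hyperplane at $p$ is unique.

In view of $\tau\|\beta\|_1<\sigma$, the compact set
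$$\{z\in[-N,N]^{q+k}\mid \tilde a^Tz\le b-\sigma\}+\{0\}\times[-\tau,\tau]^k$$
lies in this open half-space, and therefore in $K_h$ for all small $h$. Choose $h_0$ such that this holds for each of the finitely many rows. Replacing every row by its translate of $K$ then preserves strongly feasible points and creates no new feasible points. □

In particular, Theorem 4.1 applies to systems of constraints $\|(y_i,y_j,y_l)-c\|_2\le1$ on the mesh $h\mathbb Z^m$.

## 5 Maximality of feasible rounding

### 5.1 Arbitrary constraints

Let $\mathrm{LIN}$ be the family of all rational linear rows $\alpha^Tx+\beta^Ty\le b$ with the margin $\frac12\|\beta\|_1$ from [12]. In particular, rows without integer variables have margin zero. We now determine which constraints may be added to $\mathrm{LIN}$, without assuming convexity, symmetry or a fine mesh.

Throughout this subsection we consider promise constraints $(P,Q)$ for which $Q$ is closed and $\operatorname{conv}P$ is a rational polytope. Both conditions hold automatically for bounded purely integer constraints, however they are described. We call $(P,Q)$ *roundable* if every point of $\operatorname{conv}P$ without ties has its rounding in $Q$.

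**Lemma 5.1** *Let $(P,Q)$ not be roundable, and let $P_0\subseteq P$ be the vertex set of $\operatorname{conv}P$. Then there are $\eta,\delta>0$ with the following property. For every probability vector $w\in\mathbb R^L$ with $\max_jw_j<\delta$ there is a map $\varphi:[L]\to P_0$ such that the point $(\bar x,\bar y)=\sum_jw_j\varphi(j)$ satisfies*
$$(\bar x,y)\notin Q\qquad\text{for all }y\in\mathbb Z^k\text{ with }\|y-\bar y\|_\infty\le\tfrac12+\eta.$$

*Proof* Let $p=\sum_s\lambda_sp^s$ be a convex combination of the points $p^s\in P_0$ which has no ties and whose rounding lies outside $Q$. Since $Q$ is closed, for small $\eta$ the displayed property holds for all $(\bar x,\bar y)$ within $\ell_\infty$-distance $\eta$ of $p$.

If all $w_j<\delta$, we can cut $[L]$ into consecutive, possibly empty blocks such that the first $s$ blocks have total weight within $\delta$ of $\lambda_1+\dots+\lambda_s$, for every $s$. Let $\varphi$ map block $s$ to $p^s$. Then
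$$\Big\|\sum_jw_j\varphi(j)-p\Big\|_\infty\le2\delta\sum_s\|p^s\|_\infty,$$
which is at most $\eta$ for small $\delta$. □

For a label cover instance, consider continuous variables $w^u\in[0,1]^L$, $u\in U\cup V$, subject to
$$\sum_jw^u_j=1,\qquad w^v_i=\sum_{\pi_e(j)=i}w^u_j\quad\text{for }e=(u,v)\in E,\ i\in[L].\tag{5.1}$$
These equations are pairs of rows from $\mathrm{LIN}$. A labeling $\ell$ which satisfies all edges yields the solution $w^u=e_{\ell(u)}$.

Conversely, given any solution of (5.1), call $u\in U$ *heavy* if $\max_jw_j^u\ge\delta$. Label each $u\in U$ by an index of largest weight, and each $v\in V$ at random according to $w^v$. An edge at a heavy vertex is then satisfied with probability at least $\delta$. Consequently:

(H) If every labeling satisfies less than an $\varepsilon$-fraction of the edges, then less than an $\varepsilon/\delta$-fraction of the edges have a heavy endpoint in $U$.

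**Theorem 5.2** *Let $\Gamma$ be a finite family of promise constraints $(P,Q)$ for which $Q$ is closed and $\operatorname{conv}P$ is a rational polytope.*

*a) If all members of $\Gamma$ are roundable, then $\mathrm{FEAS}(\Gamma\cup\mathrm{LIN})$ is polynomial.*

*b) Otherwise $\mathrm{FEAS}(\Gamma\cup\mathrm{LIN})$ is NP-hard.*

*c) If a purely integer member $(P,Q)$ is not roundable, then NP-hardness already holds for $(P,Q)$ together with the purely integer rows of a single type $(r,1,1)$, with their margin $r/2+1$.*

*Proof* a) Impose the variable bounds, the conditions $\operatorname{conv}P$ and the linear rows with their margins. The resulting polytope contains all strongly feasible points, and each of its points without ties has a feasible rounding. Now apply Lemma 2.1.

b) Let $(P,Q)$ not be roundable, take $\delta$ from Lemma 5.1, and use Theorem 3.1 with $\varepsilon=\delta$. To the system (5.1) we add, for each $u\in U$ and each $\varphi:[L]\to P_0$, new variables $(x,y)\in\mathbb R^q\times\mathbb Z^k$ in a fixed box containing $P_0$. We apply $(P,Q)$ to them. Abbreviating $(\bar x,\bar y)=\sum_jw^u_j\varphi(j)$, we also impose the linear rows
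$$x=\bar x,\qquad -\tfrac12\le y_i-\bar y_i\le\tfrac12,\quad i=1,\dots,k.$$
With their margins, these rows say $(x,y)=(\bar x,\bar y)$.

A labeling $\ell$ which satisfies all edges gives a strongly feasible point, with $(x,y)=\varphi(\ell(u))$. On the other hand, by Lemma 5.1 every $u\in U$ is heavy at any feasible point. By (H), some labeling then satisfies an $\varepsilon$-fraction of the edges.

c) Take $\eta,\delta$ from Lemma 5.1, and let $F$ be a polymorphism of $(P,Q)$ and the rows of type $(r,1,1)$, restricted as in Section 3.2. By Lemma 3.3, the number $M=\sup_z|F(z)-w^Tz|$ is finite for some probability vector $w$. Applying (3.2) to $(z,-rz,0)$ gives
$$|rF(z)+F(-rz)|\le r/2+1.$$
Hence $rM\le r/2+1+M$. For sufficiently large $r$, independent of $F$, this yields $M\le\frac12+\eta$.

Suppose that $\max_jw_j<\delta$. Take $\varphi$ from Lemma 5.1 and put $z^i_j=\varphi(j)_i$. Then $(F(z^1),\dots,F(z^k))$ is within $\frac12+\eta$ of $\bar y$, so it lies outside $Q$. This contradicts (P2). Thus $\max_jw_j\ge\delta$, and Proposition 3.2 applies. □

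### 5.2 The loss in the objective function

For a linear problem with objective function $d^Ty$, the method FRA-ROR of [12] minimizes over the inner parallel set and then rounds. If some strongly feasible point has value at most $v$, it returns a feasible point of value at most $v+\frac12\|d\|_1$. This guarantee is also best possible unless P = NP.

**Proposition 5.3** *Let $\varepsilon\in(0,\frac12)$. Given an instance of $\mathrm{FEAS}(\mathrm{LIN})$ and rational $d,v$, it is NP-hard to distinguish the case that some strongly feasible point has $d^Ty\le v$ from the case that no feasible point has $d^Ty\le v+(\frac12-\varepsilon)\|d\|_1$.*

*Proof* Choose a rational $\gamma\in(0,\varepsilon/3]$, put $\delta=\gamma^3$, and apply Theorem 3.1 with $\gamma\delta$ in place of $\varepsilon$. Let $\mu$ be the distribution on $\{0,1\}^L$ with independent coordinates of mean $\frac12+\gamma$. To (5.1) add, for each $u\in U$ and $\varphi\in\{0,1\}^L$, a binary variable $y_{u,\varphi}$ with
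$$\varphi^Tw^u-y_{u,\varphi}\le\tfrac12,\qquad d_{u,\varphi}=\frac{\deg u}{|E|}\,\mu(\varphi).$$
Then $\|d\|_1=1$. A labeling $\ell$ which satisfies all edges gives a strongly feasible point with $y_{u,\varphi}=\varphi_{\ell(u)}$, and its value is $v:=\frac12+\gamma$.

In the other case of Theorem 3.1, consider any feasible point. If $u$ is not heavy, then $\varphi^Tw^u$ has mean $\frac12+\gamma$ and variance at most $\delta/4$ under $\mu$. By Chebyshev's inequality it exceeds $\frac12$ with probability at least $1-\gamma/4$, and this forces $y_{u,\varphi}=1$. By (H) we obtain
$$d^Ty\ge(1-\gamma)(1-\gamma/4)>1-2\gamma\ge v+\tfrac12-\varepsilon.\qquad\square$$

## 6 Conclusions

The margin of the inner parallel set was introduced in [12] as a sufficient condition for one particular method. We have shown that, after an explicit correction for common divisors, it is the boundary between polynomial solvability and NP-hardness for each rational row type with at least three variables that is used with both signs. On fine meshes it is also best possible for each smooth convex body of dimension at least three. Unless P = NP, a polynomial time method which goes below this boundary must therefore rely on further properties of the instance, such as a small number of rows, binary variables, or the way in which the constraints overlap.

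Some of our constants, in particular the range of the variables in the hard instances and the mesh size $h_0$, come from compactness arguments, and we give no explicit bounds for them. We have also not classified mixtures of one-sided rows, or mixtures of short rows with long rows whose margins exceed the critical value.
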